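# The Cost of Tuning $k$-NN Regression by Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for minimising the leave-one-out cross-validation (LOOCV) score of $k$-nearest neighbours ($k$-NN) regression on $n$ points. On the real line, one score needs only $O(n\log n)$ distance comparisons, but finding the best $k$ needs $\Omega(n^2)$. If the distance function has $p\ge1$ free parameters, the score can have $\Omega(n^{2p})$ separate local minima for each of $\Omega(n)$ values of $k$. These two results are unconditional. Under a hardness assumption for cliques in hypergraphs of large arity, every algorithm needs time $n^{2-o(1)}$ to choose $k$ in the plane, and $n^{2p+1-o(1)}$ to choose $k$ and the distance function together. For $k$ and a single feature weight, the cubic bound also follows from the Orthogonal Vectors conjecture for three sets. The exponents are attained for $p=0$ and $p=1$, and to within $1/3$ for $p=2$.

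## 1 Introduction

The accuracy of $k$-NN regression (Stone, 1977) depends on the number $k$ of neighbours and on the distance function. LOOCV is a natural criterion for both, and the $k$ it selects has statistical guarantees (Azadkia, 2019).

Kanagawa (2024) showed that the LOOCV score equals the training error of $(k+1)$-NN regression times $(k+1)^2/k^2$. One fit therefore replaces $n$ fits. He proposed using this identity to optimise the distance function along with $k$. The identity removes the loop over held-out points, and it is natural to ask whether a further shortcut removes the loop over hyperparameters.

Existing methods share a sorted distance table among the values of $k$ (Lodwich et al., 2016), or replace the score by a surrogate (Goldberger et al., 2004; Trivedi, 2018). Trivedi shows that an inference step in one such surrogate is NP-hard. Finding nearest neighbours is conditionally hard when the dimension grows with $n$ (Alman and Williams, 2015), but takes near-linear time in fixed dimension (Callahan and Kosaraju, 1995). We know of no earlier polynomially superlinear lower bound for LOOCV tuning in fixed dimension.

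This paper gives such bounds. For two input features and $1\le k\le n-1$, they are as follows, up to factors $n^{o(1)}$.

| Tuned quantities | Lower bound | Valid for | Upper bound |
|---|---|---|---|
| $k$ | $n^2$ | comparison-based methods unconditionally; all algorithms under Assumption 3 | $n^2$ |
| $k$ and feature weights | $n^3$ | all algorithms under Assumption 2 or 3 | $n^3$ |
| $k$ and a Mahalanobis distance | $n^5$ | all algorithms under Assumption 3 | $n^{16/3}$ |

A recently announced bound on halving lines would lower $n^{16/3}$ to $n^5$. The exponent $5$ arises from only three hyperparameters because the held-out points act like a vernier scale. Each held-out point resolves a parameter of the distance into $n$ steps, and $n$ slightly displaced held-out points resolve it into $n^2$.

Section 2 defines the problem. Section 3 treats comparison-based methods, and Section 4 treats arbitrary algorithms. Section 5 gives the upper bounds, Section 6 discusses the assumptions, and Section 7 concludes.

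## 2 LOOCV and the Tuning Problem

### 2.1 The LOOCV Score

Let $D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}\subset\mathbb R^d\times\mathbb R$, with $d$ fixed. A positive definite matrix $M$ defines the norm $|v|_M=(v^\top Mv)^{1/2}$. We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_1,\dots,e_d$ for the standard basis, and $[N]=\{1,\dots,N\}$. We use Kanagawa's tie-breaking condition.

**Assumption 1 (Tie-breaking).** *For all $\ell$ and all $i\ne j$, we have $|x_\ell-x_i|_M\ne|x_\ell-x_j|_M$.*

The *cost* of the $\ell$-th point is the squared difference between $y_\ell$ and the mean output of its $k$ nearest other points. The score $\mathrm{LOOCV}(k,M)$ is the total cost divided by $n$. By Kanagawa (2024, Lemma 1), the cost of the $\ell$-th point equals

$$\Big(\frac{k+1}{k}\Big)^2\big(y_\ell-\hat f_{k+1}(x_\ell)\big)^2,\tag{1}$$

where $\hat f_{k+1}(x_\ell)$ is the mean output of the $k+1$ points nearest to $x_\ell$, including $x_\ell$ itself.

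### 2.2 The Tuning Problem

Fix a set $E\subseteq\{(i,j):1\le i\le j\le d\}\setminus\{(d,d)\}$ of free matrix entries, and let $p=|E|$. Let $\mathcal S_E$ be the space of symmetric matrices whose upper triangle vanishes outside $E$.

The *tuning problem* is to find $(k,M)$ minimising $\mathrm{LOOCV}(k,M)$. Here $k$ runs from $1$ to a given limit, which is at most $n-1$, and $M$ runs over the positive definite matrices in $I+\mathcal S_E$ that satisfy Assumption 1. We require the data to satisfy Assumption 1 for $M=I$, so ties exclude only finitely many hyperplanes of matrices.

Rescaling $M$ does not change the neighbours. The problem therefore covers choosing $k$ alone ($p=0$), choosing feature weights as well ($p=d-1$), and choosing a general Mahalanobis distance ($p=d(d+1)/2-1$). Running times refer to a word RAM and to data consisting of $O(\log n)$-bit integers.

### 2.3 Hardness Assumptions

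The following two assumptions are used only in Theorems 2 and 3, respectively. Section 6 discusses their status.

**Assumption 2 (Orthogonal Vectors).** *Given $s$ sets of $N$ vectors in $\{0,1\}^D$, the task is to decide whether one can pick a vector from each set so that their coordinatewise product is zero. For no fixed $s\ge2$ and $\varepsilon>0$ can this be done in time $N^{s-\varepsilon}D^{O(1)}$.*

A *clique* in an $H$-partite $r$-uniform hypergraph is a choice of one vertex from each part such that any $r$ chosen vertices form an edge.

**Assumption 3 (Hypercliques of large arity).** *For every $\delta>0$ there is an $r$ such that, for infinitely many $H$, no algorithm detects a clique in an $H$-partite $r$-uniform hypergraph with $V$ vertices per part in time $O(V^{(1-\delta)H})$.*

## 3 Lower Bound for Comparison-Based Methods

We first show that a single outlier can add almost any function of $k$ to the score. A *selector* consists of one outlier and a row of $m>K$ other points. It is placed so that the $i$-th neighbour of the outlier is the $i$-th row point for $i\le K$, and so that the $K$ nearest neighbours of each row point lie in the row.

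**Lemma 1.** *Let $\varphi:[K]\to[-\Phi,\Phi]$ and $A>0$. The outputs of a selector can be chosen so that, for every $k\le K$, its total cost lies between $A^2+\varphi(k)$ and $A^2+\varphi(k)+5mK^2\Phi^2/A^2$.*

*Proof.* Give the outlier output $A$. Put $\varphi(0)=0$, and give the $i$-th row point output $-\big(i\varphi(i)-(i-1)\varphi(i-1)\big)/(2A)$ for $i\le K$ and output $0$ for $i>K$. The outlier costs
$$\Big(A+\frac{\varphi(k)}{2A}\Big)^2=A^2+\varphi(k)+\frac{\varphi(k)^2}{4A^2},$$
and each row point costs at most $(2K\Phi/A)^2$. ∎

A *comparison-based* method knows all outputs and may compute freely. It learns about the inputs only through questions of the form "is $x_i$ closer to $x_\ell$ than $x_j$ is?"

On the line, $O(n\log n)$ questions sort the inputs: find the point farthest from $x_1$, then sort by distance from it. For fixed $k$, the neighbourhoods in (1) form a sliding window, so $O(n)$ further questions give the score. Treating every $k\le K$ separately thus takes $O(n\log n+nK)$ questions. The next theorem shows that the term $nK$ is necessary. Its quadratic perturbation is in the style of the adversary arguments of Erickson and Seidel (1995) and Erickson (1999).

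**Theorem 1.** *Let $200\le K\le n-1$. A randomised comparison-based method that finds the best $k\le K$ with probability at least $2/3$ asks $\Omega(nK)$ questions in the worst case. This holds for data on the real line satisfying Assumption 1.*

*Proof.* Put $K'=\min(K,\lfloor n/10\rfloor)$, $m=\lfloor K'/5\rfloor$ and $T=\lfloor n/(5K')\rfloor$. Given $i_0,\ell_0\in[m]$ and $s=\pm1$, let $j_0=i_0+2\ell_0$. For a small $\epsilon>0$, form a cluster of three groups:

- left points $-10K'-i+\epsilon(i-i_0)^2$, for $i\in[K']$, with output $0$;
- middle points $\ell-\epsilon(\ell-\ell_0)^2$, for $\ell\in[m]$, with output $1$;
- right points $10K'+j+\epsilon\big((j-j_0)^2+s/2\big)$, for $j\in[K']$, with output $1$.

At $\epsilon=0$ there are two kinds of ties. The first involves three equally spaced points of one group. It is resolved by a second difference of the quadratic, which is nonzero and independent of $(i_0,\ell_0,s)$. The second occurs between left point $i$ and right point $j=i+2\ell$, seen from middle point $\ell$. The right distance minus the left distance is then
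$$\epsilon\big((i-i_0)^2+2(\ell-\ell_0)^2+(j-j_0)^2+s/2\big).$$
Hence all clusters with $s=1$ give the same answers. Taking $s=-1$ reverses only the comparison $(\ell_0;i_0,j_0)$.

This reversal changes one neighbour set, namely that of middle point $\ell_0$ at $k_0=m-2+2(i_0+\ell_0)\le K'$. The residual of that point falls from $i_0/k_0$ to $(i_0-1)/k_0$, so its cost falls by at least $1/K'^2$.

The *base instance* consists of $T$ clusters with $s=1$, a cluster of $K'+1$ points with a common output $G$, and a selector made of the remaining points. The last two clusters are fixed and have no ties. Translate the clusters to distinct powers of $10$ times a large constant. This creates no ties and fixes all comparisons involving more than one cluster.

Apply Lemma 1 on $[K']$, with $-\varphi(k)$ equal to the cost of the $T$ clusters and with $A$ large. The total cost then lies in $[A^2,A^2+1/(2K'^2)]$ for all $k\le K'$. If $G$ is large enough, every $k>K'$ is worse.

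Changing one cluster to $(i_0,\ell_0,-1)$ gives $Tm^2$ instances with the same outputs. Each differs from the base instance in its own single comparison, and has the unique minimiser $k_0$. Each value of $k_0$ occurs for at most $Tm$ instances.

Fix the random bits of a method that asks at most $t$ questions. On all but $t$ of these instances it returns what it returns on the base instance. Its average success probability is therefore at most $t/(Tm^2)+1/m$. Since $m\ge4$, we obtain $t=\Omega(Tm^2)=\Omega(nK)$. ∎

## 4 Lower Bounds for Arbitrary Algorithms

In this section $d\ge2$. We describe our datasets through gadgets in which distances are replaced by linear expressions.

### 4.1 From Gadgets to Datasets

Fix an integer $K$ and a nonempty set $\mathcal K\subseteq[K]$. A *gadget* has two kinds of points.

- It has $q\le\min\mathcal K$ *probes*. Probe $\ell$ has a position $u_\ell\in\mathbb R^d$ and a sign $h_\ell=\pm1$. The signs sum to zero.
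- It has *sites*. Site $j$ has a direction $a_j\in\mathbb R^d$, an offset $\sigma_j\in\mathbb R$ and a weight $w_j\in\mathbb Z$. All directions in the gadget have the same length, which is at least $1$. Each direction is shared by more than $K$ sites.

For $\Theta\in\mathcal S_E$, the *key* of site $j$ for probe $\ell$ is
$$\sigma_j+a_j^\top\Theta a_j-2a_j^\top u_\ell.\tag{2}$$
An ordering of the sites is *admissible* for $\ell$ if it respects every key difference larger than $1/8$.

Given $k\in\mathcal K$, choose an admissible ordering for each probe, and let $Y_\ell$ be the total weight of the first $k+1-q$ sites. The sum of $h_\ell Y_\ell$ over all probes of all gadgets is a *value* of $(k,\Theta)$. A pair may have several values when some keys nearly coincide.

**Lemma 2.** *Take gadgets with $n_0$ points in total, an integer $J$, and $n\ge n_0+C_dK$, where $C_d$ depends only on $d$. Let $P\ge n$ be a sufficiently large integer bounding $|J|$ and all $|u_\ell|,|a_j|,|\sigma_j|,|w_j|$. Write $M=I+P^{-5}\Theta$ and $c_k=2(k+1)/k^2$. In time $n(\log P)^{O(1)}$ one can build a dataset of size $n$ that satisfies Assumption 1 for $I$ and has the following properties.*

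1. *If $k\in\mathcal K$, $\|\Theta\|\le2P$ and $M$ satisfies Assumption 1, then the total cost is*
$$P^{20}+c_k(J-\mathrm{val})+O(P^{-3})\tag{3}$$
*for some value $\mathrm{val}$ of $(k,\Theta)$.*
2. *Suppose that some pair with $k\in\mathcal K$ and $\|\Theta\|\le P$ has all its values at least $J$. Then, for any search range containing $[K]$, every solution of the tuning problem has $k\in\mathcal K$ and has some value at least $J$.*

*After rescaling, the data are integers with $O(\log P)$ bits.*

*Proof.* **Construction.** We use clusters centred at consecutive multiples of $P^7e_1$. Positions below are relative to the centre.

- *Gadgets.* Each gadget forms a cluster. Probe $\ell$ is at $u_\ell$ with output $P^3h_\ell$. Site $j$ is at $\big(P^5+\sigma_j/(2|a_j|^2)\big)a_j$ with output $P^{-3}w_j$.
- *Selector.* The outlier is at $0$ and the $i$-th row point is at $(2P+i)e_d$. The length of the row is chosen to bring the total size to $n$. Apply Lemma 1 with $A=P^{10}$. For $k\notin\mathcal K$, take $\varphi(k)=1$. For $k\in\mathcal K$, take $\varphi(k)=c_kJ-q_{\rm tot}P^6(k+1)^2/k^2$ rounded to a multiple of $P^{-3}$, where $q_{\rm tot}$ is the total number of probes.
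- *Guards.* Let $v$ run over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i<j$. For each $(b,b')\in\{(v,-e_d),(-e_d,v)\}$, form a cluster with one guard at $0$, $K$ friends at $b$, and $K+1$ foes at $(1+P^{-3})b'$. The $g$-th guard and its friends have output $P^{12g}$, for $g=1,2,\dots$. Foes have output $0$.

To remove ties, round all coordinates to multiples of $P^{-6}$. Then add $P^{-24}\psi_ie_1$ to the $i$-th point, where $\psi_i=i+2Pi^2$. In units of $P^{-12}$,
$$|x_\ell-x_i|^2-|x_\ell-x_j|^2=\alpha_0+\alpha_1P^{-18}+\alpha_2P^{-36},$$
with integers $\alpha_0,\alpha_1,\alpha_2$ such that $\alpha_1,\alpha_2=O(P^{17})$ and $\alpha_2=(\psi_j-\psi_i)(2\psi_\ell-\psi_i-\psi_j)$. The equation $2\psi_\ell=\psi_i+\psi_j$ forces $2\ell=i+j$ and $2\ell^2=i^2+j^2$, hence $i=j$. So $\alpha_2\neq0$ for $i\ne j$, and the first nonzero term dominates. Assumption 1 therefore holds for $I$. Each point has moved by $O(P^{-6})$.

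**Cost of the gadgets and the selector.** Suppose that $k\le K$ and $\|\Theta\|=O(P^2)$. Then all neighbours lie within clusters, the selector is placed as Lemma 1 requires, and the neighbours of a site are sites. Each site costs at most $4P^{-4}$.

The vector from probe $\ell$ to site $j$ is $P^5a_j+\xi$, where $|\xi|=O(P)$ and $2a_j^\top\xi=\sigma_j-2a_j^\top u_\ell+O(P^{-5})$. Expanding gives
$$|P^5a_j+\xi|_M^2=P^{10}|a_j|^2+P^5\big(\sigma_j+a_j^\top\Theta a_j-2a_j^\top u_\ell+O(1/P)\big).\tag{4}$$
So the true order of the sites is admissible.

The $k+1$ points nearest to a probe are the $q$ probes of its gadget, whose outputs cancel, and the first $k+1-q$ sites. By (1), the probe costs
$$\Big(\frac{k+1}k\Big)^2\Big(P^3h_\ell-\frac{P^{-3}Y_\ell}{k+1}\Big)^2=\Big(\frac{k+1}k\Big)^2P^6-c_kh_\ell Y_\ell+O(P^{-4}).$$
In Lemma 1 we have $\Phi=O(P^7)$, so the error there is $O(P^{-3})$. The gadgets and the selector together thus cost (3) if $k\in\mathcal K$, and at least $P^{20}+1$ otherwise.

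If $\|\Theta\|\le2P$, lengths are distorted by a factor $1+O(P^{-4})$. Every guard, friend and foe then has only neighbours with its own output, and costs zero. This proves the first claim.

**Minimisers.** Take the pair assumed in the second claim, and move $\Theta$ by at most $P^{-3}$ to satisfy Assumption 1. Keys change by at most $1/P$, so by (4) the true orders are admissible for the original pair. The minimum total cost is therefore at most $P^{20}+O(P^{-3})$.

Now let $(k,M)$ be any minimiser. Suppose that the $g$-th guard has a neighbour which is not its friend. If some neighbour has an output larger than the guard's, the prediction is at least $P^{12g+11}-P^{10}$. Otherwise the prediction is at most $P^{12g}(1-1/(2P))$. In both cases the guard costs at least $P^{22}/4$, a contradiction.

Hence $k\le K$, and each guard is closer to some friend than to every foe. Since $|e_d|_M=1$, the two guards for $v$ give
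$$\big||v|_M-1\big|\le P^{-3}+O(P^{-6}\|M\|^{1/2}).$$
As $\|M\|^{1/2}\le\sum_i|e_i|_M$, it follows that $\|M\|=O(1)$. Then $v^\top(M-I)v=O(P^{-3})$ for every listed $v$, and polarisation gives $\|\Theta\|=O(P^2)$.

The cost calculation above thus applies to the minimiser, and the guard clusters add a nonnegative amount. Comparing with $P^{20}+O(P^{-3})$ gives $k\in\mathcal K$. It also gives $\mathrm{val}\ge J$, because values are integers and $c_k\ge2/P$. ∎

### 4.2 A Vernier Gadget

The next lemma uses $O(m)$ points to recognise up to $mK$ numbers.

**Lemma 3.** *Let $m\ge K\ge8$, $\mathcal K\subseteq[K/2,K]$ and $R\ge1$. Let $a\in\mathbb R^d$ have nonnegative entries and $|a|\ge1$. Let $\mathcal I$ be a set of integers in an interval of length $m$, and let $\mathcal V$ be a set of at most $K$ reals. Put $t=Rk+a^\top\Theta a$. There are gadgets with $O(m)$ points in total, each of whose values has the form $\sum_{i\in\mathcal I,v\in\mathcal V}\chi_{i,v}$, where $\chi_{i,v}\in\{0,1\}$ and*
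$$\chi_{i,v}=1\ \text{ if }|t-2Ri-v|\le\tfrac14,\qquad\chi_{i,v}=0\ \text{ if }|t-2Ri-v|\ge\tfrac34.$$

*Proof.* Split $\mathcal I$ into $O(m/K)$ pieces and $\mathcal V$ into $O(1)$ pieces. It then suffices to give one gadget of size $O(K)$ when $\mathcal I\subseteq i_0+[\lfloor K/8\rfloor]$ and $|\mathcal V|\le K/8$.

Let $b=-|a|e_d$, so that $b^\top\Theta b=0$. Each probe position $u$ is a multiple of $e_d$, specified by $\nu=2(a-b)^\top u$. For each $v\in\mathcal V$, take a positive probe with $\nu=v-\frac12$ and a negative probe with $\nu=v+\frac12$. Thus $q=2|\mathcal V|$, and $j:=k+1-q>K/4$.

For each $i\in[K+1]$, take a $b$-site with offset $Ri$. Its weight is $1$ if $i_0+i\in\mathcal I$ and $0$ otherwise. Also take an $a$-site with offset $R(i+q-2-2i_0)$ and weight $0$.

For $i\le j$, the $i$-th $b$-site is among the first $j$ sites exactly when it precedes the $(j-i+1)$-th $a$-site. The key of that $a$-site minus the key of the $b$-site is $t-2R(i_0+i)-\nu$. So the $b$-site is counted if this number exceeds $1/8$, and is not counted if it is below $-1/8$. In particular, if the negative probe for $v$ counts the site, so does the positive one. The difference of the two indicators is the required $\chi_{i_0+i,v}$. ∎

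Suppose that the numbers $2Ri+v$ are at least $2$ apart. Then the value is $0$ or $1$, and we call these gadgets a *test*. The test *passes*, meaning that its value is $1$, if $t$ is one of these numbers. It can pass only if $t$ is within $3/4$ of one of them. A disjoint union of such sets, with the same spacing, is tested by taking the union of the gadgets.

Assign the unit vector $e_i$ to $(i,i)\in E$, and $(e_i+e_j)/\sqrt2$ to $(i,j)\in E$ with $i<j$. Call these vectors $\bar a_1,\dots,\bar a_p$. The numbers $z_j=\bar a_j^\top\Theta\bar a_j$ are linear coordinates on $\mathcal S_E$.

**Corollary 1.** *Let $p\ge1$ and $m\ge K\ge8$. There is a dataset of size $O(m)$ such that, for every $k\in[K/2,K]$, the closure of some sublevel set of $M\mapsto\mathrm{LOOCV}(k,M)$ has at least $(mK)^p$ connected components.*

*Proof.* For each $j\in[p]$, take the test with $a=\bar a_j$, $R=K$, $\mathcal I=[m]$ and $\mathcal V=\{0,2,\dots,2K-2\}$. It recognises $mK$ even integers. Apply Lemma 2 with $J=p$ and with $P$ a large multiple of $mK$.

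In the coordinates $Kk+z_j$, the tests single out $(mK)^p$ points of $(2\mathbb Z)^p$. By (3), the total cost is below $P^{20}+1/P$ within maximum-norm distance $1/4$ of each such point. It is above this level at distances between $3/4$ and $1$. ∎

Taking $K=m$ gives $\Omega(n^{2p})$ separate local minima for each of $\Omega(n)$ values of $k$. We next show that finding the best one is hard.

### 4.3 Reduction from Orthogonal Vectors

**Theorem 2.** *Let $p\ge1$ and $\varepsilon>0$. Under Assumption 2 for $s=p+2$, the tuning problem over $k\le n-1$ cannot be solved in time $O(n^{p+2-\varepsilon})$.*

*Proof.* Put $C=p+1$, $K=4C^2N$, $U=2K$ and $R=32UN$. Let $\mathcal K$ consist of the numbers $k=2N-1+C(2CN+\kappa)$ with $\kappa\in[CN]$. These lie in $[K/2,K]$.

Call $\Theta$ *valid* if there are $v\in[N]$ and integers $i_1,\dots,i_p$ with
$$|z_1+Ri_1-2Uv|<1,\qquad|z_j+R(i_j+\tfrac14)|<1\quad(j\ge2).$$
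Put $i_0=\kappa-i_1-\dots-i_p$. The indices $i_0,\dots,i_p,v$ will select the $p+2$ vectors. Every tuple in $[N]^{p+2}$ arises from some $k\in\mathcal K$ and some $\Theta$ for which the left-hand sides above vanish.

**A product gadget.** Let $g_0,\dots,g_p,g_*:\mathbb Z\to\{0,1\}$ vanish outside $[N]$. We build a gadget whose value, for valid $\Theta$, is
$$g_*(v)\prod_{j=0}^pg_j(i_j).\tag{5}$$

Define $F(C(2CN+i)-p)=g_0(i)$ for $i\in[N]$, and let $F$ vanish at all other integers. The *main row* has direction $b=-e_d$ and offsets $1,\dots,K+1$. Its $m$-th site has weight $F(m)-F(m-1)$.

For $j\in[p]$ and $i\in[K+1]$, add sites of weight zero in direction $\bar a_j$. Put $C-g_j(i-1)$ of them at offset $R(i-\frac12)$, and $g_j(i)$ of them at offset $Ri$.

Probe positions are multiples of $e_d$, specified by $\nu=2(\bar a_1-b)^\top u$. For each $v'\in[N]$, take a negative probe with $\nu=U(2v'-1)$ and a positive probe with $\nu=U(2v'-1+2g_*(v'))$. Thus $q=2N$.

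After a common shift, the keys of the main row are $1,\dots,K+1$. An $\bar a_j$-site with offset $\sigma$ then has key $\sigma+z_j-\beta_j\nu$, where $\beta_1=1$ and $0<\beta_j\le2$. Since $0<\nu\le3UN$, for valid $\Theta$ each such site comes either before or after the whole main row. If $m_j$ of the $\bar a_j$-sites come before it, then
$$Y_\ell=F\big(C(2CN+\kappa)-m_1-\dots-m_p\big).$$

For $j\ge2$, the earlier sites are those with $\sigma\le Ri_j$. For $j=1$, they are those with $\sigma<Ri_1$, together with those at $\sigma=Ri_1$ when $\nu>2Uv$. The two probes for $v'$ therefore cancel unless $v'=v$ and $g_*(v)=1$.

Each $m_j$ is $0$ or $1$ modulo $C=p+1$, and $Y_\ell=1$ requires all these residues to be $1$. In the uncancelled pair, the negative probe has $m_1\equiv0$, so it contributes nothing. The positive probe has $m_j\equiv g_j(i_j)$ for all $j$. If all these residues are $1$, then $m_j=Ci_j+1$ and $Y_\ell=g_0(i_0)$. This proves (5).

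For arbitrary $\Theta$, the main row stays in order. Hence $Y_\ell\in\{0,1\}$, and the value lies in $[-N,N]$.

**The reduction.** Take one product gadget in which all the functions equal $1$ on $[N]$. For each of the $D$ coordinates, take a product gadget whose functions list that coordinate of the given vectors, and negate its weights. For valid $\Theta$, the sum of the values is at least $1$ exactly when all indices lie in $[N]$ and select an orthogonal tuple.

To enforce validity, add $p$ tests from Lemma 3, with this $R$, $a=\bar a_j$ and $\mathcal I=\{-K,\dots,K\}$. For $j=1$, use $\mathcal V=\{2Uv,\,2Uv+R:v\in[N]\}$. For $j\ge2$, use $\mathcal V=\{-R/4,3R/4\}$. Since $Rk\in R\mathbb Z$, passing all the tests implies validity. The exact encoding of any tuple passes all of them.

Multiply the weights of the tests by $W=(D+1)N$, and set $J=pW+1$. If a test fails, the total value is at most $pW<J$.

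Lemma 2 now gives a dataset with $n=O(DN)$ and $P=n^{O(1)}$. If an orthogonal tuple exists, every minimiser encodes one, which we recover by rounding and then verify. A tuning algorithm with the stated running time, where we may assume $\varepsilon\le1$, would thus solve Orthogonal Vectors in time $O((DN)^{p+2-\varepsilon})$. ∎

### 4.4 Reduction from Hypercliques

Theorem 2 uses the vernier on only one parameter, and it says nothing about $p=0$. To go further, we store vertices as digits of the parameters. Digit encodings of cliques are standard (e.g., Abboud et al., 2014). Testing several linear forms with several families of geometric objects is in the spirit of Gajentaan and Overmars (1995) and Fischer (2026a). We need an encoding that wastes almost no digits, yet lets any $r$ digits be read from one linear form with small coefficients.

Let $Q=30(p+2)V+1$. Every integer has a unique base-$Q$ expansion with *digits* in $(-Q/2,Q/2)$.

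**Lemma 4.** *For integers $r,L\ge1$ and $\eta>0$, there is a set $Z\subset\mathbb Z$ of some period $S$ and density at most $\eta$, independent of $V$, with the following property. Take at most $p+2$ integers $\theta_e$ whose digits have absolute value at most $15V$ and vanish at positions in $Z$. Take distinct integers $\lambda_e\in[0,L]$. For any $r$ pairs $(e,t)$, there is $s\in[S]$ such that, for each of these pairs, digit $t$ of $\theta_e$ equals digit $t+\lambda_es$ of $\sum_{e'}Q^{\lambda_{e'}s}\theta_{e'}$.*

*Proof.* Choose distinct primes $\pi_{i,\lambda}>\max(L,2rL/\eta)$ for $i\in[r]$ and $0<|\lambda|\le L$. Let $S$ be their product, and let $Z$ be the set of integers divisible by at least one of them. Its density is at most $\eta$.

Given positions $t_1,\dots,t_r$, the Chinese remainder theorem gives $s\in[S]$ with $t_i+\lambda s\equiv0\pmod{\pi_{i,\lambda}}$ for all $i$ and $\lambda$. There are no carries in the sum. For $e'\ne e$, the contribution of $\theta_{e'}$ at position $t+\lambda_es$ is its digit at $t+(\lambda_e-\lambda_{e'})s\in Z$, which is zero. ∎

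**Theorem 3.** *Let $d\ge2$, $0<\gamma\le1$ and $\varepsilon>0$, and put*
$$\omega=\begin{cases}1+\gamma&\text{if }p=0,\\ p+(p+1)\gamma&\text{if }p\ge1.\end{cases}$$
*Under Assumption 3, the tuning problem over $k\le\min(n^\gamma,n-1)$ cannot be solved in time $O(n^{\omega-\varepsilon})$.*

*Proof.* Suppose that it can, and assume $\varepsilon<\gamma$. Put $\eta=\varepsilon/(2\omega)$ and $L=2^{d+1}$. Fix any $r$, take $Z$ and $S$ from Lemma 4, and let $H$ be large. Additive $O(1)$ terms below are independent of $H$ and $V$, while multiplicative constants may depend on $H$.

Number the vertices of each part by $0,\dots,V-1$. For an integer $B$, put $B_1=\lfloor\gamma B\rfloor$. Each construction below has at least $(1-\eta)\omega B-O(1)$ *slots*, each holding a vertex of one part. Take the least $B$ that gives at least $H$ slots, and fill any spare slots with unconstrained dummy parts.

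We will reduce clique detection to a tuning problem of size $n=O(V^{B+O(1)})$, with near-linear additional work. Since $B\le H/((1-\eta)\omega)+O(1)$ and $(1-2\eta)/(1-\eta)\le1-\eta$, the total time is
$$O\big(V^{(1-\eta)H+O(1)}\big).$$
This is $O(V^{(1-\eta/2)H})$ for all large $H$. As $\eta$ does not depend on $r$, it contradicts Assumption 3. In both constructions, $P=n^3$ suffices in Lemma 2 for large $V$.

**The case $p=0$.** By doubling $V$ beforehand, we may assume that $V$ is even and that odd-numbered vertices are isolated. Let $\mathcal C$ be the set of integers with digits in $[0,V)$ at the positions $[0,B_1)\setminus Z$, and zero digits elsewhere. The slots are these digits of two numbers $x,z\in\mathcal C$, together with $B-B_1$ extra slots.

We build one gadget for each choice of vertices in the extra slots. The probes will represent $x$, and $k$ will represent $z$.

Let $T$ be the number of $r$-sets of parts. For each such set $c$, Lemma 4 gives $\tau_c=Q^s\le Q^S$ such that $z+\tau_cx$ reveals those vertices of $c$ that are stored in $x$ and $z$. So, within a gadget, there is a function $\mathrm{bad}_c:\mathbb Z\to\{0,1\}$, computable in constant time, such that $\mathrm{bad}_c(z+\tau_cx)=1$ exactly when the vertices in $c$ do not form an edge.

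Put $N=Q^{B_1+S}$ and $K=(4T+6)N$. For each $x\in\mathcal C$, take a probe at $(x/2)e_1$ with sign $(-1)^x$. The signs sum to zero because $Q$ is odd and $V$ is even.

A site of *slope* $\alpha$ has direction $\alpha e_1+(N^2-\alpha^2)^{1/2}e_d$, and hence key $\sigma-\alpha x$. For each integer $i\in[-N,K]$, take the following sites:

- a *marker* of slope $0$, offset $i$ and weight $1$;
- its partner, of slope $0$, offset $i+\frac14$ and weight $-1$;
- for each $c$, a site of slope $\tau_c$, offset $i+\frac12-\mathrm{bad}_c(i)$ and weight $0$;
- for each $c$, a site of slope $-\tau_c$, offset $i+\frac12$ and weight $0$.

The sites of weight zero have half-integer keys, so each marker is immediately followed by its partner. Hence $Y_x=1$ if the last site counted is a marker, and $Y_x=0$ otherwise.

For $-1\le i<N$, marker $i$ is preceded by $2(N+i)$ sites of slope zero. For each $c$, it is also preceded by $N+i+\tau_cx+\mathrm{bad}_c(i+\tau_cx)$ sites of the third kind and by $N+i-\tau_cx$ sites of the fourth. Its rank is therefore
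$$(2T+2)(N+i)+1+\sum_c\mathrm{bad}_c(i+\tau_cx).\tag{6}$$

Let $\mathcal K$ consist of the numbers $k_z=(2T+2)(N+z)+|\mathcal C|$ for $z\in\mathcal C$. At $k_z$, the first $(2T+2)(N+z)+1$ sites are counted. The sum in (6) lies in $[0,T]$, so marker $z-1$ and its partner are always counted. Marker $z$ is counted exactly when its sum vanishes, and it is then the last site counted.

Thus $Y_x=1$ exactly when $x$, $z$ and the extra slots form a clique. In that case $x$ is even. The total value at $k_z$ is therefore the number of cliques extending $z$.

Apply Lemma 2 with $J=1$. The gadgets have $O(Q^{B+S})$ points, so we can take $n=O(Q^{B+S/\gamma})$ with $K\le n^\gamma$. If a clique exists, the best $k$ identifies a $z$ that extends to one. We check its at most $V^B$ extensions directly.

**The case $p\ge1$.** Write $a^\top\Theta a=\sum_{(i,j)\in E}\theta_{ij}a_ia_j$, where $a_i$ now denotes the $i$-th coordinate of $a$. Put $N=Q^{B_1}$, $R=N/2$, $K=8N$ and $g=LS+1$. For large $H$ we have $g\le B_1$.

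For $k=4N+2\kappa$, put $\theta_0=N\kappa=Rk-2N^2$. Let $\mathcal K$ consist of those $k$ for which $\theta_0$ has digits in $[0,V)$ at the positions $[B_1,2B_1)\setminus Z$, and zero digits elsewhere. Then $\mathcal K\subseteq[K/2,K]$.

The slots are these digits of $\theta_0$, together with the digits of each $\theta_e$, $e\in E$, at the positions $\mathcal P=[g,B+B_1)\setminus Z$. A choice of vertices in the slots, with all other digits zero, thus specifies a pair $(k,\Theta)$.

A *box* is a set of integers defined by restricting each digit separately, with all digits outside $[g,B+B_1+LS)$ equal to zero. Splitting the digits at position $B_1$ writes a box as $N\mathcal I+\mathcal V$, where $|\mathcal V|\le N$ and $\mathcal I$ lies in an interval of length $Q^{B+LS}$. By Lemma 3, with $\mathcal I$ shifted by $2N$, we can test whether
$$t(a):=\theta_0+a^\top\Theta a$$
lies in a given box, using $O(Q^{B+LS})$ points. We use two kinds of test.

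- *Format tests.* For each $(i,j)\in E$, take $a=e_i$ if $i=j$, and $a=e_i+e_j$ otherwise. Test that $t(a)$ has digits in $[-4V,4V]$ on $\mathcal P$ and zero digits elsewhere.
- *Edge tests.* The numbers $\lambda_0=0$ and $\lambda_{ij}=2^i+2^j$ are distinct and at most $L$. For each $r$-set of slots, take $s$ from Lemma 4 and put $a=(Q^{2s},Q^{4s},\dots,Q^{2^ds})$. Then $t(a)=\theta_0+\sum_{e\in E}Q^{\lambda_es}\theta_e$. Test that $t(a)$ has its digits supported on $[g,B+B_1+LS)$, and that the $r$ digits designated by Lemma 4 are vertices forming an edge. This set is a disjoint union of at most $V^r$ boxes.

Let $J$ be the number of tests. By Lemma 4, the pair specified by a clique passes every test, under all admissible orderings.

Conversely, suppose that $k\in\mathcal K$ and that $(k,\Theta)$ has a value at least $J$, so that all tests pass. By the format tests, each $\theta_{ii}$ is within $3/4$ of an integer whose digits are supported on $\mathcal P$ and bounded by $5V$. Here entries outside $E$ are zero. Subtracting $\theta_0+\theta_{ii}+\theta_{jj}$ from $t(e_i+e_j)$ then shows that every $\theta_e$ is within $3$ of an integer $\theta_e^*$ whose digits are supported on $\mathcal P$ and bounded by $15V$.

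Consider an edge test, and let $t^*=\theta_0+\sum_{e\in E}Q^{\lambda_es}\theta_e^*$. This number is within $3pQ^{LS}+1<Q^g$ of an element of the tested set. Both are multiples of $Q^g$, so they are equal. By Lemma 4, the corresponding digits of $\theta_0$ and the $\theta_e^*$ form an edge. This holds for every $r$-set of slots, so these digits form a clique.

Apply Lemma 2 with $n$ of order $Q^{B+LS+r}$. For large $V$ we have $K\le n^\gamma$. If a clique exists, we recover one from any minimiser by rounding each $\theta_e$ to the nearest multiple of $Q^g$, and we verify it. ∎

Over the full range of $k$, the exponent is $2d-1$ for feature weights and $d^2+d-1$ for a general Mahalanobis distance.

## 5 Upper Bounds

We now check how close the lower bounds are to what algorithms achieve. Let $\Lambda(n)$ be the largest number of vertices on one level of a simple arrangement of $n$ lines. Dey (1998) proved that $\Lambda(n)=O(n^{4/3})$. A level with $v$ vertices can be traced in time $O((n+v)\log^2n)$ (Edelsbrunner and Welzl, 1986).

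**Proposition 1.** *For $p=0$, the tuning problem over $k\le K$ can be solved in time $O(nK\log n)$. Over $k\le n-1$, it can be solved in time $O(n^3\log n)$ for $p=1$, and in time $O(n^4\Lambda(2n)\log^2n)$ for $p=2$.*

*Proof.* For $p=0$, find the $K$ nearest neighbours of all points in time $O(n\log n+nK)$ (Callahan and Kosaraju, 1995). Sort each list and take prefix sums of the outputs.

For $p=1$, the squared distances from $x_\ell$ are distinct affine functions of the parameter. Sort their crossings, of which there are $O(n^3)$ over all $\ell$, and sweep the interval of positive definite matrices. When $t$ functions meet, their order reverses. This changes $t-1$ prefix sums, each of which affects one score. Keep the scores in a heap, and read the minimum after processing all crossings at a parameter value.

For $p=2$, ties occur on $O(n^3)$ lines in the parameter plane, at most one for each triple $(\ell,i,j)$. For each triple and each side of its line, walk along an infinitesimal shift of the line to that side. At parameter $\theta$, let $k(\theta)$ be the rank of $x_i$ among the neighbours of $x_\ell$, and evaluate the score with $k=k(\theta)$. Return the best pair among the feasible pairs seen on these walks and the pairs $(k,I)$.

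To see that this is correct, take an optimal $(k,M)$. Move $M$ slightly so that the segment from $M$ to $I$ avoids all intersections of distinct tie lines. If no $k$-neighbour set changes along the segment, then $(k,I)$ is optimal. Otherwise, at the first change, the $k$-th neighbour $x_i$ of some $x_\ell$ becomes tied with its $(k+1)$-th neighbour $x_j$. A walk for $(\ell,i,j)$ passes through the cell just before this change. There $k(\theta)=k$, and the score is optimal.

Along one walk, $k(\theta)$ has total variation less than $n$. Fix a held-out point and consider its $n-1$ distance functions, which are lines over the walk. Represent each unit change of $k(\theta)$ by one additional, nearly vertical line. The $k(\theta)$ nearest neighbours are then described by a single level of at most $2n$ lines, with degeneracies resolved by symbolic perturbation. All changes in the sum $S_{\ell'}$ of the neighbours' outputs, for held-out point $\ell'$, are thus found in time $O(\Lambda(2n)\log^2n)$.

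Merge the $n$ lists of changes, maintaining $\sum_{\ell'}y_{\ell'}S_{\ell'}$ and $\sum_{\ell'}S_{\ell'}^2$. These two sums and $k(\theta)$ determine the score. Each of the $O(n^3)$ walks therefore takes time $O(n\Lambda(2n)\log^2n)$. ∎

The exponent in Theorem 3 is thus optimal for $p=0$ and every $\gamma$, and for $p=1$ and $\gamma=1$. For $p=2$, Dey's bound gives time $O(n^{16/3}\log^2n)$. Gu has announced an $n^{1+o(1)}$ bound for halving lines, as reported in arXiv:2612.34200. It would give $\Lambda(n)=n^{1+o(1)}$ and make the exponent $5$ optimal as well. We have not checked that result, and no proof above depends on it.

## 6 Discussion on the Assumptions

**Ties.** All our datasets satisfy Assumption 1 for the Euclidean distance, and only matrices satisfying it are searched. The single-fit formula is therefore exact throughout.

**Hardness assumptions.** Theorem 1 and Corollary 1 need none. For Theorems 2 and 3 the choice matters, because several standard hypotheses were refuted in 2026. Bringmann and Gorbachev (2026) list them. They include the 3SUM hypothesis, the Strong Exponential Time Hypothesis, and the hyperclique hypothesis for each *fixed* arity (Fischer, 2026b). We use none of these.

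The new hyperclique algorithms take time $V^{(1-\delta_r)H}$, with a saving $\delta_r$ that depends on the arity. Assumption 3 says only that no single saving works for all arities, which is the form of statement studied by Abboud et al. (2018). It holds if Max-$r$-SAT admits no exponential saving independent of $r$ (Lincoln et al., 2018). Assumption 2 is the moderate-dimension form of the Orthogonal Vectors conjecture (Williams, 2005; Gao et al., 2017). To our knowledge, both assumptions remain open. The reductions hold regardless.

**Exactness.** The bounds concern exact minimisation, just as the single-fit formula concerns exact evaluation. Our outputs have widely different scales, and the gaps between competing scores are inverse polynomial relative to the scores themselves. The results do not exclude fast methods for finding a nearly optimal score, or for typical data.

## 7 Conclusions

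The saving from the single-fit formula does not extend to the search over hyperparameters. Selecting $k$ takes quadratically many distance comparisons even on the line. Under the stated assumptions, exact tuning in the plane needs time $n^{2-o(1)}$ for $k$ alone, $n^{3-o(1)}$ with feature weights, and $n^{5-o(1)}$ with a Mahalanobis distance. It remains open whether time $n^{2p+1+o(1)}$ suffices for $p\ge3$, and whether an algorithm that goes beyond comparisons can select $k$ on the line in time $O(n^{2-\varepsilon})$.
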